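# A Smoothness Threshold for Deep Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network can be learned improperly by integrating over its weights to obtain a kernel, and then training an SVM. We ask how much accuracy this costs when the labels really come from a finite threshold network, and how much the kernel must be smoothed to remove the cost. The answer depends on one number. Write the kernel as $\sum_n b_n(x\cdot x')^n$ with $b_n\approx\exp(-\Lambda\log^2 n)$. If $\Lambda=\infty$, then under a mild nondegeneracy condition the hard-margin SVM learns every threshold network from $M$ examples with error $M^{-1+o(1)}$, in every dimension $d$. If $\Lambda$ is finite and $d$ is large, the error is at least $M^{-O(1+\sqrt\Lambda)/d}$ on every network that is not a parity of halfspaces, for every convex loss and every regularization constant. The order $\sqrt\Lambda/d$ is attained when $\Lambda\ge1$. The improper deep kernel has $\Lambda=0$ for every architecture. Evaluating it at $0.99\,x\cdot x'$ gives $\Lambda=\infty$.

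## 1 Introduction

Kernels derived from neural architectures offer a convex substitute for training a network. Heinemann, Livni, Eban, Elidan and Globerson [10] built such a kernel for finite threshold networks, by averaging $f(x,\mathcal W)f(x',\mathcal W)$ over all weights $\mathcal W$. An SVM with this *improper deep kernel* learns a mixture of networks. It competes with any network surrounded by a ball of good solutions, at a sample cost exponential in the number of weights.

This looks like the right kernel for the task. It is the covariance of a random network, so it gives the best linear predictor of that network's output in mean square. Is it also the right kernel for learning the network's *labels*? A network that fits $M$ noiseless examples has error $O(\log M/M)$, which is the natural benchmark. If the kernel falls short of it, the stability assumption of [10] suggests a repair: average each network over perturbations of its weights. How much smoothing is needed?

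Existing results do not settle this. The approximation theory of Gaussian SVMs [20] gives a learning exponent of order $1/d$ when the labels jump and there is no margin. Klivans and Servedio [13] separate an intersection of halfspaces with margin $\gamma$ in a polynomial feature space, but with norm quasi-polynomial in $1/\gamma$. When the data reach the boundary, this gives no polynomial rate even with sharp margin bounds [8]. Lower bounds for kernels typically concern regression [11], or the norm and dimension of an embedding [12], and do not bound the classification error of the trained SVM. For that error, Paccolat, Spigler and Wyart [17] predict by scaling arguments that rough kernels escape the curse of dimensionality on flat and spherical boundaries. They caution that less regular boundaries may behave differently.

We show that the dividing line is *log-normal decay* of the kernel's Taylor coefficients. With faster decay, the SVM attains the learning exponent $1$ of proper learning in every dimension. With log-normal or slower decay, the exponent tends to zero with the dimension, whatever convex loss and regularization constant are used. Infinite differentiability is therefore not sufficient, and analyticity is not necessary.

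The improper deep kernel lies on the slow side, with error at least $M^{-2/(d-1)-o(1)}$ for $d\ge4$. Any fixed amount of Gaussian noise in the first-layer weights moves it to the fast side. For deep architectures the error then drops to $\mathrm{polylog}(M)/M$, at no extra cost per kernel evaluation.

## 2 Smoothed Improper Learning

Inputs lie on the unit sphere $S\subset\mathbb R^d$, and we put $D=d-1$. A threshold network with $k$ first-layer units computes a label
$$y(x)=Y\big(\operatorname{sgn}(w_1\cdot x),\dots,\operatorname{sgn}(w_k\cdot x)\big)\in\{\pm1\},\qquad \|w_j\|=1. \tag{1}$$
We allow any Boolean function $Y$, so the depth is arbitrary. We call $y$ a *parity* if it equals $\pm\prod_{j\in T}\operatorname{sgn}(w_j\cdot x)$ almost everywhere for some set $T$. An intersection of two halfspaces with independent normals is the simplest non-parity.

The points $x_1,\dots,x_M$ are drawn IID, and $y_i=y(x_i)$. Except in Section 4.1, their density is bounded above and below by positive constants. We write $\operatorname{err}(g)=\Pr[y(x)g(x)\le0]$. The dimension, target, distribution and kernel stay fixed as $M\to\infty$. Unless stated otherwise, unspecified constants may depend on them.

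**Kernels.** We consider
$$K(x,x')=F(x\cdot x'),\qquad F(t)=\sum_{n\ge0}b_nt^n,\quad b_n\ge0,\quad F(1)=1,$$
the usual form of fully connected network kernels [6]. The normalization only rescales the regularization constant. Define the *index* of $K$ by
$$\Lambda=\lim_{n\to\infty}\frac{-\log(b_n+b_{n+1})}{\log^2n}\in[0,\infty], \tag{2}$$
when the limit exists. Call $K$ *full* if every $b_n$ is positive and $\log(1/b_n)=o(n^2)$.

The construction of [10] produces kernels of every index. Thresholds ignore scale, so we may take the first-layer matrix $W_1$ to be standard Gaussian. For $\tau\in(0,1)$ and an independent copy $Z$ of $W_1$, put
$$f_\tau(x,\mathcal W)=\mathbb E_Z\, f\big(x,(\sqrt\tau\,W_1+\sqrt{1-\tau}\,Z,\ W_2,\ W_3,\dots)\big). \tag{3}$$
A mixture of these functions is still a mixture of the original networks. Section 5 shows that if $f$ has kernel $F(x\cdot x')$, then $f_\tau$ has kernel $F(\tau\,x\cdot x')$, of index $\infty$. Integrating over $\tau$ as one more parameter gives the intermediate indices.

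**Learners.** Let $\|g\|$ be the norm in the Hilbert space of $K$. The learner solves
$$\min_g\ \sum_{i=1}^M\ell\big(y_ig(x_i)\big)+\frac C2\|g\|^2, \tag{4}$$
where $C>0$ and $\ell:\mathbb R\to\mathbb R$ is convex. The hinge loss gives the method of [10]. Write $\mu_i=y_ig(x_i)$. At the optimum, $g=\sum_i\beta_iy_iK(x_i,\cdot)$ with $-C\beta_i\in\partial\ell(\mu_i)$. Since subgradients are monotone,
$$(\beta_i-\beta_j)(\mu_i-\mu_j)\le0\qquad\text{for all }i,j. \tag{5}$$

We call any kernel expansion satisfying (5) *monotone*. The hard-margin SVM is monotone, because $\beta_i\ge0$, $\mu_i\ge1$, and $\beta_i>0$ forces $\mu_i=1$. So is minimum-norm interpolation. Our lower bound uses nothing about the learner except (5).

## 3 A Lower Bound for Networks with Corners

Let $\operatorname{dist}(x,x')=\min\|x\pm x'\|$. A training point is *$r$-isolated* if its distance, in this sense, from every other training point is at least $r$.

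We will extend the kernel to complex inputs, with the dot product kept bilinear. For $x,x'\in S$ with $\operatorname{dist}(x,x')\ge r>0$,
$$\tilde x\in\mathbb C^d,\quad \tilde x\cdot\tilde x=1,\quad\|\tilde x-x\|\le r/3\quad\Longrightarrow\quad|\tilde x\cdot x'|<1. \tag{6}$$
To see this, change the sign of $x'$ if necessary so that $\delta=\|x-x'\|\le\sqrt2$. Then $1-\tilde x\cdot x'=\frac12(\tilde x-x')\cdot(\tilde x-x')$ differs from $\delta^2/2\in(0,1]$ by at most $\delta^2/3+\delta^2/18<\delta^2/2$. Thus $F(\tilde x\cdot x')$ is holomorphic and bounded by $1$ at such points.

**Theorem 3.1.** *Let $K$ have finite index $\Lambda$, let $y$ not be a parity, and suppose that*
$$\kappa_+=\frac{2+320\sqrt\Lambda}{d-1}<1.$$
*With probability tending to one, every monotone $g$ satisfies $\operatorname{err}(g)\ge M^{-\kappa_+-o(1)}$.*

The bound holds for all monotone $g$ at once, so the loss and $C$ may be chosen with knowledge of both the sample and the target.

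*Proof.* We use three lemmas proved below. The target has a corner (Lemma 3.2). The solution cannot be extremely small all around a training point (Lemma 3.3, together with monotonicity). An analytic function that is not extremely small near a corner must make errors there (Lemma 3.4).

Set
$$h=M^{-1/D},\qquad L=\log(1/h),\qquad\lambda=e^{\sqrt L},\qquad m=\lceil L^{7/4}\rceil,\qquad Q=2^{10}.$$
Both $\lambda$ and $m$ are $M^{o(1)}$. The case $g=0$ is trivial. Otherwise rescale $g$ so that $\sum_i|\beta_i|=1$. This preserves (5) and the error, and gives $|g|\le1$. All estimates below are uniform over such $g$.

Suppose that $x_i$ is $r$-isolated, where $r=h^a/\lambda$ and $a\in\{1,2\}$. Apply Lemma 3.3 with $N=\lceil\lambda/r^2\rceil=h^{-2a-o(1)}$. For every unit vector $\xi\perp x_i$ and every $\sigma\in[1/N,2/N]$, one of the points
$$x_i\cos\theta_j\pm\xi\sin\theta_j,\qquad\theta_j=\arccos e^{-j\sigma},\quad1\le j\le m+1, \tag{7}$$
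satisfies
$$|g(x)|\ge\max(|\beta_i|,|\mu_i|)\,e^{-(4a^2\Lambda+o(1))L^2}-e^{-L^{9/4}/2}. \tag{8}$$

*Step 1: every training point has a non-negligible coefficient or margin.* All training points are $(h^2/\lambda)$-isolated, except with probability $O(M^2(h^2/\lambda)^D)=O(\lambda^{-D})$. Some $|\beta_i|$ is at least $1/M=e^{-o(L^2)}$. So (8) with $a=2$ gives
$$\sum_j\beta_j\mu_j=\|g\|^2\ge\sup_S|g|^2\ge e^{-(32\Lambda+o(1))L^2}.$$
Choose $j$ with $\beta_j\mu_j\ge\|g\|^2/M$. The two factors have the same sign and modulus at most $1$, so each has modulus at least $\|g\|^2/M$.

If they are positive, (5) shows that every $i$ has $\beta_i\ge\beta_j$ or $\mu_i\ge\mu_j$. If they are negative, every $i$ has $\beta_i\le\beta_j$ or $\mu_i\le\mu_j$. Hence
$$\max(|\beta_i|,|\mu_i|)\ge e^{-(32\Lambda+o(1))L^2}\qquad\text{for every }i.$$

From now on take $a=1$, so $r=h/\lambda$. The right side of (8) is then at least $e^{-(36\Lambda+o(1))L^2}$. Since $6\sqrt{\log Q}<16$, we can choose deterministic integers $\nu\to\infty$ for which it is at least $Q^{-\nu^2}$ and
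$$Q^{\nu}\le h^{-16\sqrt\Lambda-o(1)}. \tag{9}$$
Put $\rho=N^{-1/2}/100=h^{1+o(1)}$.

*Step 2: many isolated training points lie close to a corner.* Take $e_1,e_2,V$ and the cap $U$ from Lemma 3.2. Near $V$ use the coordinates
$$x(z,u,v)=\sqrt{1-u^2-v^2}\;z+ue_1+ve_2,\qquad z\in S\cap V.$$
For small $u,v$, surface measure is comparable to $dz\,du\,dv$. Call $x_i=x(z_i,u_i,v_i)$ a *seed* if:

- $z_i$ lies in the cap concentric with $U$ of half its radius;
- $|u_i|,|v_i|\le\rho Q^{-6\nu}$;
- $x_i$ is $r$-isolated.

The number of points meeting the first two conditions is binomial with mean of order $M\rho^2Q^{-12\nu}$. This tends to infinity by (9) and $\kappa_+<1$. Given $x_i$, the third condition fails with probability $O(Mr^D)=O(\lambda^{-D})$. By Chebyshev's and Markov's inequalities, with probability tending to one there are at least $cM\rho^2Q^{-12\nu}$ seeds.

*Step 3: each seed gives many positions along the corner.* Fix a seed. Let $\Sigma$ be the great subsphere spanned by $x_i$ and $V\cap z_i^\perp$. It has dimension $D-2$, and all its points have $|u|\le|u_i|$ and $|v|\le|v_i|$.

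For small $\theta$ we have $e^{-\theta^2}\le\cos\theta\le e^{-\theta^2/2}$, so the angles in (7) satisfy $1/N\le\theta_j^2\le4j/N$. Call a point of $\Sigma$ *good* if $|g|\ge Q^{-\nu^2}$ there and its angle from $x_i$ lies between $N^{-1/2}$ and $2\sqrt{(m+1)/N}=o(r)$.

Fix a unit $\xi\in V\cap z_i^\perp$. For every $\sigma\in[1/N,2/N]$, one of the $2(m+1)$ points (7) is good. So some fixed choice of $j$ and sign works on a set of $\sigma$ of length at least $1/(2(m+1)N)$. Since $d\theta_j/d\sigma=j\cot\theta_j\ge\sqrt N/4$, the good points on this great circle have total length at least $c\rho/m$.

Integrating over $\xi$ in polar coordinates, the good points have $(D-2)$-dimensional measure at least $c\rho^{D-2}/m$. The map $x\mapsto z$ on $\Sigma$ is induced by a linear isomorphism whose singular values tend to $1$. So the set of $z$-coordinates of good points also has measure at least $c\rho^{D-2}/m$.

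*Step 4: each such position gives errors.* A good point is at distance at least $50\rho$ from every training point. For its coordinate $z$, define
$$G(u,v)=g\big(x(z,\rho u,\rho v)\big).$$
For complex $|u|,|v|\le1$, the argument of $g$ is within $6\rho$ of the good point. By (6) and Cauchy's estimate, the Taylor coefficients of $G$, which are real, have modulus at most $1$. The good point supplies the other hypothesis of Lemma 3.4.

That lemma gives four rectangles, reflections of one another in the axes, on which $G$ has the sign of a single monomial. Each has area at least $Q^{-8\nu}$, and $0<|u|\le2Q^{-\nu}|v|$ on all of them. The four signs of a monomial have product $+1$. By Lemma 3.2, the four labels have product $-1$. One whole rectangle is therefore misclassified.

By Fubini's theorem, each seed gives a misclassified set of measure at least $c\rho^DQ^{-8\nu}/m$ within $o(r)$ of the seed. These sets are disjoint because seeds are $r$-isolated. Using (9),
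$$\operatorname{err}(g)\ge\frac{c\,M\rho^{D+2}Q^{-20\nu}}m\ge h^{2+320\sqrt\Lambda+o(1)}.\qquad\square$$

It remains to prove the lemmas. The first finds the corner.

**Lemma 3.2.** *Let $d\ge3$ and let $y$ not be a parity. There are orthonormal vectors $e_1,e_2$, a cap $U\subset S$ centered in $V=\{e_1,e_2\}^\perp$, and $c>0$ with the following property. On*
$$\{x\in U:\ 0<|e_1\cdot x|\le c|e_2\cdot x|\}$$
*the label depends only on the signs of $e_1\cdot x$ and $e_2\cdot x$, and its four values have product $-1$.*

*Proof.* Consider the distinct hyperplanes $w_j^\perp$. Each is cut into facets by the others. Call a facet active if $y$ differs on its two sides. Suppose that in each hyperplane either all facets are active or none is. Multiplying $y$ by $\operatorname{sgn}(w_j\cdot x)$ for each active hyperplane gives a function that changes across no facet. It is constant, so $y$ is a parity.

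Hence some $w_j^\perp$ contains an active and an inactive facet adjacent along a face of dimension $d-2$. Let $V$ be the span of that face, let $e_1=w_j$, and let $e_2\in w_j^\perp$ be a unit normal to $V$. Center $U$ in the relative interior of the face, and make it small enough to meet only hyperplanes containing $V$. For small $c$, the sign of $e_2\cdot x$ determines the side of every such hyperplane other than $w_j^\perp$. The label changes with the sign of $e_1\cdot x$ for exactly one sign of $e_2\cdot x$. $\square$

The second lemma bounds a training point's coefficient and margin by nearby values of $g$.

**Lemma 3.3.** *Let $g=\sum_j\beta_jy_jK(x_j,\cdot)$ with $\sum_j|\beta_j|=1$, and let $x_i$ be $r$-isolated with $r\le1$. Let $m,N$ be positive integers with $Nr^2\ge800m$. Fix a unit $\xi\perp x_i$ and $\sigma\in[1/N,2/N]$, and let $\omega$ be the maximum of $|g|$ over the points (7). Then*
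$$\omega\ge\frac{b_N+b_{N+1}}{56\cdot4^m}\,\max(|\beta_i|,|\mu_i|)-\zeta,\qquad\zeta=\Big(\frac{400m}{Nr^2}\Big)^m.$$

*Proof.* Put $x_\pm(s)=e^{-s}x_i\pm\sqrt{1-e^{-2s}}\,\xi$ and
$$E(s)=\tfrac12\big[g(x_+(s))+g(x_-(s))\big]=\beta_iy_iF(e^{-s})+H(s),$$
where $H$ collects the terms with $j\ne i$. For complex $|s|\le r^2/100$ we have $\|x_\pm(s)-x_i\|\le r/3$. The average does not depend on the choice of square root. By (6), $H$ is therefore holomorphic on this disc and bounded by $1$, the singularity at $0$ being removable.

Let $\Delta\Phi(s)=\Phi(s)-\Phi(s+\sigma)$. Since $(m+1)\sigma\le r^2/200$, Cauchy's estimate gives
$$|\Delta^mH(s)|\le\sigma^m\,m!\,(200/r^2)^m\le\zeta\qquad\text{for }s\in\{0,\sigma\}.$$
For $\Phi(s)=F(e^{-s})$ we have
$$\Delta^m\Phi(s)=\sum_nb_ne^{-ns}(1-e^{-n\sigma})^m.$$
At $s=0$ this lies in $[0,1]$. At $s=\sigma$ it is at least $e^{-4}2^{-m}b$, where $b=b_N+b_{N+1}$, because $n\sigma\in[1,4]$ for these two terms. We may assume $b>0$.

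Now $|E(j\sigma)|\le\omega$ for $1\le j\le m+1$, and $|E(0)|=|\mu_i|$. Expanding $\Delta^mE$ at $\sigma$ and at $0$ gives, respectively,
$$|\beta_i|\le e^42^mb^{-1}(2^m\omega+\zeta),\qquad|\mu_i|\le2^m\omega+|\beta_i|+\zeta.$$
Both quantities are at most $56\cdot4^mb^{-1}(\omega+\zeta)$. $\square$

The last lemma uses the maximal-term idea of Wiman–Valiron theory [9]. The squared logarithm in (2) enters here.

**Lemma 3.4.** *Let $Q=2^{10}$, let $\nu\ge1$ be an integer, and let $G(u,v)=\sum c_{jl}u^jv^l$ have real coefficients with $|c_{jl}|\le1$. Suppose that $|G(u_0,v_0)|\ge Q^{-\nu^2}$ for some $|u_0|,|v_0|\le Q^{-6\nu}$. Then there are*
$$p\in[Q^{-5\nu},Q^{-4\nu}],\qquad q\in[Q^{-3\nu},Q^{-2\nu}]$$
*such that $G$ has the sign of one of its nonzero monomials throughout $\{p\le|u|\le2p,\ q\le|v|\le2q\}$.*

*Proof.* For $|u|,|v|\le2Q^{-2\nu}$, the terms with $\max(j,l)>\nu$ have total modulus at most $4(2Q^{-2\nu})^{\nu+1}\le Q^{-\nu^2}/100$. Call these terms the tail. Let
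$$T=\max_{0\le j,l\le\nu}|c_{jl}|\,Q^{-5\nu j-3\nu l+(j^2+l^2)/2}.$$
At $(u_0,v_0)$ the other terms have total modulus at most $T(1-1/Q)^{-2}$. Thus $T\ge Q^{-\nu^2}/2$, and the tail is at most $T/50$.

Let $(j,l)$ attain the maximum, and set $p=Q^{j-5\nu}$ and $q=Q^{l-3\nu}$. Take $|u|=sp$ and $|v|=tq$ with $s,t\in[1,2]$. For $j',l'\le\nu$, the term $(j',l')$ has modulus at most
$$T\,Q^{jj'+ll'-(j'^2+l'^2)/2}s^{j'}t^{l'}.$$
Equality holds at $(j,l)$, so that term has modulus at least $T$. Relative to it, the term $(j+a,l+b)$ has modulus at most
$$Q^{-(a^2+b^2)/2}\,2^{|a|+|b|}\le16^{-|a|-|b|}.$$
These ratios sum over $(a,b)\ne(0,0)$ to at most $(17/15)^2-1<0.3$. The term $(j,l)$ therefore exceeds all the others together, including the tail. $\square$

Parities must be excluded from Theorem 3.1. If $y$ is a parity of $k$ halfspaces and $b_k>0$, then $\pm\gamma^{-k}\prod_jw_j\cdot x$ has expected hinge loss $O(\gamma)$ and norm $O(\gamma^{-k})$. The usual norm-based bound [10, Theorem 4.1] gives error $O(M^{-1/(2k+2)})$, with an exponent free of $d$.

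## 4 Generalization Bounds

We now show that faster decay improves the rate by the order that Theorem 3.1 allows. Resolving the corners to precision $\gamma$ can be done with norm $\exp(O(\log^2(1/\gamma)))$. The index determines how many polynomial degrees a function of that norm can use.

### 4.1 Bound in Terms of the Margin

In this subsection the input distribution is arbitrary. We use the relative deviation inequality of Vapnik and Chervonenkis (see [4, Section 5.1]).

**Theorem 4.1.** *Let a class of sets have VC dimension at most $v$, with $v\ge1$, and let $M\ge2$ and $\delta\le1/2$. With probability at least $1-\delta$, every set $A$ in the class satisfies*
$$\Pr[A]\le\frac2M\#\{i:x_i\in A\}+O\Big(\frac{v\log M+\log(1/\delta)}M\Big),$$
*with an absolute implied constant.*

The next lemma adapts a known construction. Newman's polynomial [15] was used to combine halfspaces by Beigel, Reingold and Spielman [2], and under a margin assumption in [13]. We add a power of $t$ to keep the hinge loss bounded inside the margin.

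**Lemma 4.2.** *Let $y$ be as in (1), let every $b_n$ be positive, and let $\gamma=2^{-I}$ for an integer $I\ge1$. There is a polynomial $\Psi$ such that $y\Psi\ge-1$ on $S$, $y\Psi\ge1$ wherever $\min_j|w_j\cdot x|\ge\gamma$, and*
$$\|\Psi\|\le R:=2^{24k^3I^2}\max_{n\le16k^3I}b_n^{-1/2}.$$

*Proof.* Put $J=2kI$ and $t_j=w_j\cdot x$. Define
$$p(t)=t^{6kJ}\prod_{i=1}^J(t+2^{-i})^{2k},\qquad\Psi(x)=2^{4kJ^2+1}\sum_{z\in\{\pm1\}^k}Y(z)\prod_{j=1}^kp(z_jt_j).$$
For $t\in[2^{-J},1]$, each ratio $|t-2^{-i}|/(t+2^{-i})$ is at most $1$, and one of them is at most $1/3$. Hence $0\le p(-t)\le9^{-k}p(t)$. If all $|t_j|\ge2^{-J}$, the true sign pattern dominates the sum:
$$y\Psi\ge2^{4kJ^2+1}\big(2-(1+9^{-k})^k\big)\prod_jp(|t_j|)\ge2^{4kJ^2}\prod_jp(|t_j|)\ge0.$$
If all $|t_j|\ge\gamma$, the last product is at least $\gamma^{8k^2J}=2^{-4kJ^2}$, so $y\Psi\ge1$.

As a polynomial in $t_1,\dots,t_k$, the function $\Psi$ has degree at most $8k^2J=16k^3I$. The moduli of its coefficients sum to at most
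$$2^{4kJ^2+1+k+2k^2J}\le2^{6kJ^2}=2^{24k^3I^2}.$$
Every monomial is divisible by each $t_j^{6kJ}$, so $|\Psi|\le1$ when some $|t_j|<2^{-J}$. Finally, the feature map $\bigoplus_n\sqrt{b_n}\,x^{\otimes n}$ shows that a product of $n$ unit linear forms has norm at most $b_n^{-1/2}$. $\square$

Let $\pi_\gamma=\Pr[\min_j|w_j\cdot x|<\gamma]$. Let $n_*$ be the least nonnegative integer with
$$\sum_{n>n_*}b_n\le\frac1{48MR^2}. \tag{10}$$
We control capacity by low-dimensional approximation, as in covering bounds for smooth kernels [21].

**Corollary 4.3.** *With probability at least $1-\delta$, the solution of (4) with the hinge loss and $C=2/R^2$ satisfies*
$$\operatorname{err}(g)=O\Big(\pi_\gamma+\frac{(n_*+1)^d\log M+\log(1/\delta)}M\Big),$$
*with an absolute implied constant. The hard-margin SVM satisfies the same bound with probability at least $1-\delta-M\pi_\gamma$.*

*Proof.* Let $B$ count the training points with $\min_j|w_j\cdot x_i|<\gamma$. The objective at $\Psi$ is at most $2B+1$. So $g$ has total hinge loss at most $2B+1$, and $\|g\|^2\le3MR^2$. Both statements also hold for the hard-margin solution when $B=0$, which has probability at least $1-M\pi_\gamma$.

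Discard the features of degree above $n_*$. By Cauchy–Schwarz and (10), this gives a polynomial $P$ of degree at most $n_*$ with $|g-P|\le1/4$ on $S$. The set $A=\{x:y(x)P(x)\le1/4\}$ contains every error of $g$. Each training point in $A$ has hinge loss at least $1/2$, so there are at most $4B+2$ of them.

The sets $A$ are nonnegativity sets of functions in a vector space of dimension at most $(n_*+1)^d+1$, which bounds their VC dimension [7]. Apply Theorem 4.1, together with the Chernoff bound $B=O(M\pi_\gamma+\log(1/\delta))$. $\square$

### 4.2 Bound in Terms of the Index

We return to bounded densities, for which $\pi_\gamma=O(\gamma)$.

**Corollary 4.4.** *Let $K$ be full with index $\Lambda$, and let $y$ be any network (1). The following hold with probability tending to one.*

1. *If $0<\Lambda<\infty$, the hinge-loss SVM with a suitable $C$ has error at most $M^{-\kappa_-+o(1)}$, where*
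$$\kappa_-=\frac{\sqrt\Lambda}{\sqrt\Lambda+9k^{3/2}d}.$$
2. *If $\Lambda=\infty$, the hard-margin SVM has error at most $M^{-1+o(1)}$.*
3. *If $b_n=O(e^{-cn})$ for some $c>0$, the hard-margin SVM has error $O(\log^{2d+1}M/M)$.*

*Proof.* Take $\delta=1/M$. In each case $\gamma$ will be a power of $2$ within a factor $2$ of a fixed negative power of $M$. Since $K$ is full, for large $M$,
$$\log(48MR^2)=(48k^3\log2+o(1))I^2\le70k^3\log^2(1/\gamma). \tag{11}$$

For part 1, summing (2) gives $\sum_{j>n}b_j\le\exp(-(\Lambda-o(1))\log^2n)$. Thus $n_*+1\le\gamma^{-9k^{3/2}/\sqrt\Lambda}$ for large $M$. Choosing $\gamma\asymp M^{-\kappa_-}$ balances the terms of Corollary 4.3.

For parts 2 and 3, take $\gamma\asymp M^{-2}$, so that $M\pi_\gamma\to0$. Then (10) and (11) give $n_*=M^{o(1)}$ and $n_*=O(\log^2M)$, respectively. $\square$

Together with Theorem 3.1, this gives a dichotomy for full kernels that have an index. Fix $F$ and let the dimension vary. **If $\Lambda=\infty$, every threshold network is learned with exponent $1$ in every dimension. If $\Lambda<\infty$, the best exponent on any non-parity tends to $0$ as $d$ grows.** For $1\le\Lambda<\infty$ and $d>3+320\sqrt\Lambda$, that exponent is of order $\sqrt\Lambda/d$, up to factors depending only on $k$.

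## 5 Evaluating the Index

We now compute the index of the four kernels compared in [10], and of the smoothed kernels of Section 2.

### 5.1 Improper Deep Kernels

We use the defining integral of [10]. The weight vectors are independent and rotation invariant, the output layer is linear, and the activation is $\Theta(t)=\mathbb 1[t\ge0]$. Let $N_1$ be the first-layer width. The architecture need not match that of the target.

**Proposition 5.1.** *Every improper deep kernel has the form $F(x\cdot x')$ and, after normalization, index $0$. The kernel of $f_\tau$ is $F(\tau\,x\cdot x')$ and has index $\infty$. If $\tau=\exp(-e^{-X})$, where $X$ is a centered Gaussian of variance $1/(2\Lambda)$, then $\mathbb E_\tau F(\tau\,x\cdot x')$ has index $\Lambda$. All three kernels are full if there are at least two hidden layers and $N_1\ge2$.*

*Proof.* The output is a function $\Phi$ of the $N_1$ first-layer signs, and $\Phi$ is independent of $W_1$. The units are independent. Each sign has mean zero and correlation $\phi(x\cdot x')$ across two inputs, where $\phi(t)=\frac2\pi\arcsin t$. Expanding $\Phi$ in parities gives
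$$F(t)=\sum_{j=0}^{N_1}a_j\phi(t)^j,\qquad a_j=\sum_{|T|=j}\mathbb E\,\hat\Phi(T)^2.$$

With one hidden layer, $a_0,a_1>0$. With more layers, consider the event that all hidden weights after the first layer are negative, which has positive probability. Each such layer maps the zero vector to the all-ones vector, and every other binary vector to zero. So $\Phi$ is almost surely a nonzero multiple of the indicator of one point or of its complement. All its Fourier coefficients are nonzero, and hence every $a_j$ is positive.

The odd coefficients of $\arcsin t$ and the nonconstant even coefficients of $\arcsin^2t$ are positive and of order $n^{-3/2}$. Thus $b_n+b_{n+1}\ge cn^{-3/2}$ for every architecture, which gives index $0$. When $a_2>0$, we have $b_n\ge c(n+1)^{-3/2}$ for all $n$.

In the kernel of (3), the two copies of a first-layer unit receive Gaussian inputs of correlation $\tau\,x\cdot x'$. The same expansion gives $F(\tau\,x\cdot x')$, with coefficients $b_n\tau^n$. For random $\tau$ the coefficients are $b_n\mathbb E\tau^n$, and
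$$e^{-1}\Pr[X\ge\log n]\le\mathbb E\tau^n\le\Pr[X\ge\log n-3\log\log n]+e^{-\log^3n}.$$
Both bounds are $\exp(-(\Lambda+o(1))\log^2n)$. The remaining claims follow from these coefficient estimates. $\square$

Consider a deep architecture with $N_1\ge2$, a dimension $d\ge4$, and a non-parity target. Replacing $x\cdot x'$ by $0.99\,x\cdot x'$ lowers the error from at least $M^{-2/(d-1)-o(1)}$ to $O(\log^{2d+1}M/M)$.

### 5.2 Baseline Kernels

The normalized threshold kernel of Cho and Saul [5] is $F_0(t)=\frac12+\frac1\pi\arcsin t$. Their rectified kernel satisfies $F_1'=F_0$ and $F_1(0)=1/\pi$. Both have a positive linear coefficient and $b_n+b_{n+1}\ge cn^{-5/2}$. The deep versions are compositions, and the coefficients of $F\circ G$ are at least $F'(0)$ times those of $G$. So both have index $0$ at every depth.

The RBF kernel with a fixed bandwidth $s$ has $b_n\propto1/(s^{2n}n!)$. It is full and falls under part 3 of Corollary 4.4. Of the four kernels, it is the only one not derived from a network, and the only one that learns all threshold networks at nearly the proper rate.

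## 6 Discussion

The obstruction we use goes back to Minsky and Papert [14], who showed that an intersection of two halfspaces has unbounded threshold degree. O'Donnell and Servedio [16] and Sherstov [19] made this quantitative, the latter obtaining the tight logarithmic bound for two majorities. Lemma 3.4 is an analogue for power series that produces errors on a set of controlled area. It applies to a trained classifier because convexity keeps the solution from being extremely small around the training points.

Bietti and Bach [3] compare network kernels through the polynomial decay rate of their spectra. Our lower bound treats all polynomially decaying coefficient sequences alike, and extends to infinitely differentiable kernels such as $b_n\propto\exp(-\log^{3/2}(n+1))$. The non-analytic kernel $b_n\propto\exp(-\log^3(n+1))$ already attains exponent $1$.

Our results concern noiseless labels, a fixed kernel and fixed dimension. The factor $\log^{2d+1}M$ is large, and we make no claim about practical sample sizes. The synthetic experiments of [10] have $d=2$, outside the range of Theorem 3.1. Recent algorithms for functions of halfspaces [1, 18] address a different question, the running time as the dimension grows.

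The exact exponent for $0<\Lambda<\infty$ remains open, since the constants in $\kappa_-$ and $\kappa_+$ do not match. In particular, we do not know whether a large finite index can give exponent $1$ on all networks in one fixed dimension $d\ge4$.
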